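\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}

\title{Geometric Analysis of Input-Dependent Recurrent Models with $d=n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted automata, bilinear recurrent networks and dense selective state-space models update their state with a matrix that depends on the current input. We study their population squared loss when a student with $d$ states learns a teacher with $n$ states. For $d\ge n$ we prove that there are no spurious local minima and no spurious valleys, and this threshold is sharp. Earlier results of this kind require a single, input-independent transition matrix. If the teacher's readout has rank $n$, then every saddle is strict, and local search over normalized students converges to zero loss at a polynomial rate from every starting point. Look-ahead targets secure this rank condition for every teacher.
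\end{abstract}

\section{Introduction}

Fix an alphabet $[m]=\{1,\dots,m\}$. A recurrent model with $d$ states is a tuple $\Theta=(A_1,\dots,A_m,B,C)$ with $A_k\in\R^{d\times d}$, $B\in\R^{d\times p}$ and $C\in\R^{q\times d}$. It maps a word $w=k_1\cdots k_t$ to
\[
F_\Theta(w)=CA_wB,\qquad A_w=A_{k_1}\cdots A_{k_t},
\]
where $A_w=I$ for the empty word. The model is \emph{stable} if $\sum_kA_k\otimes A_k$ has spectral radius less than one. The stable models form an open set $\cD_d$.

The target $F^\star\neq0$ is computed by a stable teacher $\Theta^\star$ with $n$ states. We discard unused states, so that the teacher is minimal (see Section~\ref{sec:notation}). The student is trained by solving
\begin{equation}\label{main}
\min_{\Theta\in\cD_d}\ f(\Theta)=\frac12\sum_w\|CA_wB-F^\star(w)\|_F^2,
\end{equation}
where the sum is over all finite words.

Two families of learning problems lead to \eqref{main}. The first is learning a weighted automaton \cite{BPP,RLP}. In regression on words with geometric length and independent letters, the probability of a word is proportional to a product of letter weights. Absorbing their square roots into the $A_k$ gives \eqref{main}. In density estimation, where $F^\star$ is the output distribution of a terminating hidden Markov model, \eqref{main} equals the quadratic score $\frac12\sum_wF_\Theta(w)^2-\mathbb E_{w\sim F^\star}F_\Theta(w)$ up to a constant.

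The second is sequence-to-sequence regression with the selective state-space model
\begin{equation}\label{ssm}
h_{t+1}=\sum_{k=1}^m\phi_k(x_t)(A_kh_t+b_k),\qquad
y_t=\sum_{k=1}^m\phi_k(x_t)(C_kh_t+c_k).
\end{equation}
Here the inputs $x_t$ are i.i.d., and $\phi_1\equiv1,\phi_2,\dots,\phi_m$ are orthonormal under their law. For a vocabulary of $m$ tokens, \eqref{ssm} gives each token its own transition matrix. For affine $\phi_k$ it is a bilinear recurrent network. Such input dependence is central to recent sequence architectures \cite{Mamba}, and with dense matrices it allows them to simulate finite automata \cite{MPS}. Proposition~\ref{prop:ssm} reduces the stationary loss of \eqref{ssm} to \eqref{main}.

When $m=1$, the model is a linear time-invariant system, and its landscape has been studied for decades \cite{SS,BO,HMR,USPZT,ZT}. We ask whether a student of the teacher's size still has a benign landscape when $m\ge2$, so that the transitions need not commute. To our knowledge this question was open. The following results answer it.

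\begin{theorem}\label{thm1}
Let $d\ge n$. For every alphabet and every teacher:
\begin{enumerate}
\item Each local minimizer of \eqref{main} has zero loss.
\item For each $c>0$, each connected component of $\{\Theta\in\cD_d:f(\Theta)<c\}$ contains a point of zero loss.
\end{enumerate}
\end{theorem}

The second statement excludes spurious valleys, including those that run to infinity or to the boundary of $\cD_d$.

\begin{theorem}\label{thm2}
Let $d\ge n$, and suppose that $\rank C^\star=n$ or $\rank B^\star=n$. Then the Hessian of $f$ has a negative eigenvalue at each critical point with positive loss.
\end{theorem}

To obtain a rate we normalize the student. Collect its recurrent weights in
\[
V=\begin{pmatrix}B&A_1&\cdots&A_m\end{pmatrix}\in\R^{d\times N},\qquad N=p+md,
\]
impose $VV^\top=I$, and set
\begin{equation}\label{psi}
C(V)=\sum_wF^\star(w)(A_wB)^\top,\qquad
\psi(V)=\frac12\sum_w\|F^\star(w)\|_F^2-\frac12\|C(V)\|_F^2.
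\end{equation}
By Lemma~\ref{lem:contraction}, the student $(V,C(V))$ has loss at most $\psi(V)$. If it is stable, then equality holds and $C(V)$ is the least-squares readout. We write $\nabla\psi(V)$ and $\nabla^2\psi(V)$ for the gradient and Hessian at zero of $\Omega\mapsto\psi(Ve^\Omega)$, where $\Omega$ ranges over skew-symmetric matrices with the norm $|\Omega|=\|\Omega\|_F/\sqrt2$.

We choose the teacher's basis so that $\sum_wA^\star_wB^\star(A^\star_wB^\star)^\top=I$. Its memory length is then measured by
\[
\tau=\sum_{t\ge0}s_t,\qquad s_t=\Big\|\sum_{|w|=t}A_w^\star A_w^{\star\top}\Big\|^{1/2}.
\]

\begin{theorem}\label{thm3}
Let $d\ge n$ and $\rank C^\star=n$. Scale the target so that $\|C^\star\|_F=1$, and let $\sigma>0$ be the $n$-th singular value of $C^\star$.
\begin{enumerate}
\item Every $V$ with $VV^\top=I$ and $\psi(V)>0$ satisfies
\[
|\nabla\psi(V)|\ge\frac{\sigma^2}{12}\Big(\frac{\psi(V)}{\tau}\Big)^{3/2}
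\qquad\text{or}\qquad
\lambda_{\min}\big(\nabla^2\psi(V)\big)\le-\frac{\sigma^2\psi(V)}{3\tau}.
\]
\item From almost every starting point, the gradient flow $\dot V=-V\nabla\psi(V)$ converges to a zero of $\psi$.
\item From every starting point, repeatedly taking the better of the gradient step and the curvature step in \eqref{steps} gives
\[
\psi(V_j)\le\frac{100\,\tau^{9/2}}{\sigma^3\sqrt j},\qquad j\ge1.
\]
\end{enumerate}
\end{theorem}

The rank condition can always be arranged by predicting several steps ahead. Replace $F^\star(w)$ by the stack of all $F^\star(vw)$ with $|v|<L$, and give the student one readout for each $v$. The teacher's readout becomes the stack of the matrices $C^\star A_v^\star$. By minimality, its row space grows strictly with $L$ until it equals $\R^n$, so some $L\le n$ suffices. The original loss is at most the enlarged one. Hence Theorem~\ref{thm3} yields zero limiting loss for every teacher, with no additional states. In the worst case, however, the number of readouts is exponential in $n$.

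The next proposition shows that the hypotheses are sharp. Its last part shows that Theorem~\ref{thm1} has no counterpart for tensor trains, whose weights are not shared across positions.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item For all $1\le d<n$, some teacher gives \eqref{main} a local minimizer that is not global.
\item For all $d\ge n\ge2$, some teacher with $\rank B^\star=\rank C^\star=n-1$ gives \eqref{main} a critical point with positive loss and positive semidefinite Hessian.
\item For every $d\ge2$, there is a third-order tensor of tensor-train ranks $(2,2)$ whose least-squares fit by trains with bond dimensions $(d,d)$ has a local minimizer with positive loss.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:ssm}
Let $m\ge2$, and let the student and the teacher be stationary models \eqref{ssm} with stable transitions. A diffeomorphism sends the student's parameters to $(\Theta,\mu,\gamma)\in\cD_d\times\R^d\times\R^q$, with $p=m-1$ and with $C$ the stack of $C_1,\dots,C_m$, such that
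\[
\tfrac12\,\mathbb E\|y_t-y_t^\star\|^2=f(\Theta)+\tfrac12\|\gamma-\gamma^\star\|^2.
\]
Consequently, Theorems~\ref{thm1} and~\ref{thm2} hold for this loss.
\end{proposition}

In this reduction $B^\star$ has $m-1$ free columns. The hypothesis of Theorem~\ref{thm2} therefore holds for generic teachers once the vocabulary is larger than the state.

Our starting point is the analysis of unconstrained feature models by Gu and Shen \cite{GS}, which sharpens \cite{Zhu}. They observe that stationarity itself forces a rank deficiency. An exactly parameterized model thus has an unused direction, along which it can descend. Lemma~\ref{lem:rank} is the recurrent counterpart: a critical point with positive loss uses at most $n-1$ states. The proof of Theorem~\ref{thm3} follows their argument most closely, using a rank-one perturbation along an approximate null vector.

For general teachers, one unused state is not enough. Let $F^\star(12)=1$ and $F^\star(21)=-1$, with all other values zero. Every one-state student is orthogonal to $F^\star$, so the zero model minimizes $f$ on $\cD_1$ although its state is unused. To prove Theorem~\ref{thm1} we join several unused states into a chain, and we show by a dimension count that enough of them are always available.

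The closest earlier results concern time-invariant systems. S\"oderstr\"om and Stoica \cite{SS} proved unimodality for scalar systems with white input, and Baratchart and Olivi \cite{BO} treated critical points of full degree in the matrix case. Hardt, Ma and Recht \cite{HMR} proved polynomial convergence under a condition on the teacher's poles or with extra states, as a first step toward general recurrent networks. Umenberger et al.\ \cite{USPZT} obtained global convergence for filtering with a regularizer. For linear quadratic Gaussian control, minimal critical points of full order are optimal \cite{ZTL}, and many degenerate saddles can be made strict by moving unused poles \cite{ZSFL}. Zheng and Tang \cite{ZT} recently excluded spurious local minima for that problem at full order. None of these works allows input-dependent transitions.

We also use several known tools. The gradient formulas come from bilinear model reduction \cite{ZL}, and increasing chains of reachable subspaces are classical in automata theory \cite{BR}. Moving a local minimizer within its level set is a device from deep linear networks \cite{LB}. Our path to zero loss adapts the convex lifting of \cite{SGC,USPZT,HZ}. The rank condition and its multi-step version are familiar from spectral learning \cite{HKZ}.

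All our statements concern the population loss and dense transition matrices. We do not claim sample bounds, results for diagonal transitions, or convergence of unnormalized gradient descent.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $e_i$ for the standard basis vectors, and $|w|$ for the length of a word. Matrix blocks may be empty.

\paragraph{Stability.}
We have $(\sum_kA_k\otimes A_k)^t=\sum_{|w|=t}A_w\otimes A_w$. Thus stability is equivalent to geometric decay of $\sum_{|w|=t}\|A_w\|_F^2$. By Cauchy--Schwarz, if $(A_k)$ and $(A_k')$ are stable, then $\sum_kA_k\otimes A'_k$ has spectral radius less than one. In particular, a block triangular tuple is stable exactly when its diagonal blocks are. Summing the geometric series shows that $f$ is a rational function whose denominator does not vanish on $\cD_d$.

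\paragraph{Unused states.}
For invertible $J$, the change of basis $\Theta\mapsto((J^{-1}A_kJ)_k,J^{-1}B,CJ)$ is a linear bijection that preserves $\cD_d$ and $f$. Let
\[
\mathcal R=\sum_w\range(A_wB),\qquad \mathcal N=\bigcap_w\ker(CA_w).
\]
The model is \emph{minimal} if $\mathcal R=\R^d$ and $\mathcal N=\{0\}$. For a stable minimal model, the Gramians $\sum_wA_wB(A_wB)^\top$ and $\sum_w(CA_w)^\top CA_w$ are positive definite. This justifies our choice of basis for the teacher, which gives
\begin{equation}\label{normal}
B^\star B^{\star\top}+\sum_kA_k^\star A_k^{\star\top}=I,\qquad s_t\le1\le\tau<\infty,\qquad \sum_w\|F^\star(w)\|_F^2=\|C^\star\|_F^2.
\end{equation}

In a basis adapted to the invariant subspaces $\mathcal R\cap\mathcal N\subseteq\mathcal R\subseteq\R^d$, any model takes the Kalman form
\begin{equation}\label{kalman}
A_k=\begin{pmatrix}A_k^{11}&A_k^{12}&A_k^{13}\\0&\widehat A_k&A_k^{23}\\0&0&A_k^{33}\end{pmatrix},\qquad
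B=\begin{pmatrix}B^1\\\widehat B\\0\end{pmatrix},\qquad
C=\begin{pmatrix}0&\widehat C&C^3\end{pmatrix}.
\end{equation}
The block sizes are $d_1,r,d_3$, and the middle model $\widehat\Theta=((\widehat A_k)_k,\widehat B,\widehat C)$ is minimal. We call the states in blocks 1 and 3 \emph{unused}. Let $\cK$ be the affine space obtained from \eqref{kalman} by varying all blocks with numerical superscripts. Throughout $\cK$,
\begin{equation}\label{flat}
A_wB=\begin{pmatrix}*\\\widehat A_w\widehat B\\0\end{pmatrix},\qquad
CA_w=\begin{pmatrix}0&\widehat C\widehat A_w&*\end{pmatrix},\qquad F_\Theta=F_{\widehat\Theta}.
\end{equation}
Hence $f$ is constant on $\cK\cap\cD_d$.

\paragraph{Gradients.}
The error is $F_\Theta(w)-F^\star(w)=\cC\cA_w\cB$, where
\[
\cA_k=\diag(A_k^\star,\widehat A_k),\qquad
\cB=\begin{pmatrix}B^\star\\\widehat B\end{pmatrix},\qquad
\cC=\begin{pmatrix}-C^\star&\widehat C\end{pmatrix}
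\]
is a stable model with $n+r$ states. At any point of $\cK\cap\cD_d$, define the $(n+r)\times d$ matrices
\[
X=\sum_w\cA_w\cB(A_wB)^\top,\qquad Y=\sum_w(\cC\cA_w)^\top CA_w.
\]
They satisfy
\begin{equation}\label{sylvester}
X=\cB B^\top+\sum_k\cA_kXA_k^\top,\qquad Y=\cC^\top C+\sum_k\cA_k^\top YA_k.
\end{equation}
Differentiating \eqref{main} term by term gives the full gradient:
\begin{equation}\label{gradient}
\nabla_Cf=\cC X,\qquad\nabla_Bf=Y^\top\cB,\qquad\nabla_{A_k}f=Y^\top\cA_kX.
\end{equation}
By \eqref{flat}, the column blocks are $X=(X^1\ \ \widehat X\ \ 0)$ and $Y=(0\ \ \widehat Y\ \ Y^3)$, where $\widehat X$ and $\widehat Y$ do not vary over $\cK\cap\cD_d$. Finally, put
\[
Q=\begin{pmatrix}\cB&\cA_1\widehat X&\cdots&\cA_m\widehat X\end{pmatrix},\qquad
P=\begin{pmatrix}\cC^\top&\cA_1^\top\widehat Y&\cdots&\cA_m^\top\widehat Y\end{pmatrix}.
\]

\section{Proof of Theorem \ref{thm1}}

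The argument rests on a rank bound at critical points. The same count bounds the length of a word that detects the error.

\begin{lemma}\label{lem:rank}
At a critical point of \eqref{main} with positive loss,
\[
\rank P\ge r+1,\qquad\rank Q\ge r+1,\qquad r\le n-1.
\]
Moreover, $P^\top\cA_wQ\ne0$ for some word with $|w|\le n-r-1$.
\end{lemma}

\begin{proof}
The last $r$ rows of $\widehat X$ and of $\widehat Y$ are the two Gramians of $\widehat\Theta$. Thus both matrices have rank $r$. The middle column blocks of \eqref{sylvester} give $\range\widehat X\subseteq\range Q$ and $\range\widehat Y\subseteq\range P$. Since the gradient \eqref{gradient} vanishes,
\begin{equation}\label{orth}
P^\top\widehat X=0,\qquad\widehat Y^\top Q=0.
\end{equation}

Suppose that $\range P=\range\widehat Y$. This space then contains $\range\cC^\top$, is invariant under every $\cA_k^\top$, and is orthogonal to $\range\cB$. Hence $\cC\cA_w\cB=0$ for all $w$, contrary to positive loss. Therefore $\rank P\ge r+1$, and
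\begin{equation}\label{kernel}
\dim\ker P^\top\le(n+r)-(r+1)=n-1.
\end{equation}
Together with \eqref{orth}, this gives $r\le n-1$.

Define
\[
S_0=\range\widehat X,\qquad S_{j+1}=\range\cB+\sum_k\cA_kS_j.
\]
We have $S_0\subseteq S_1=\range Q$, so the sequence is increasing by induction. It follows that $S_{j+1}=S_1+\sum_k\cA_kS_j$. Thus, for $j\ge1$, the space $S_j$ is spanned by the columns of the matrices $\cA_wQ$ with $|w|\le j-1$.

We claim that
\begin{equation}\label{growth}
S_j\subseteq\ker P^\top\quad\Longrightarrow\quad\dim S_{j+1}>\dim S_j.
\end{equation}
Otherwise $S_j$ contains $\range\cB$, is invariant under every $\cA_k$, and is annihilated by $\cC$. Again the loss would be zero.

Taking $j=0$ in \eqref{growth} gives $\rank Q\ge r+1$. If $S_{n-r}\subseteq\ker P^\top$, then \eqref{growth} applies to all $j<n-r$ and gives $\dim S_{n-r}\ge n$. This contradicts \eqref{kernel}, so the required word exists.
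\end{proof}

We next store this word in the unused states.

\begin{lemma}\label{lem:chain}
Let $d\ge n$, and let $\Theta$ be a critical point with positive loss, written in the form \eqref{kalman}. Then $\nabla f\ne0$ on a dense subset of $\cK\cap\cD_d$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}, there are a word $w=k_{\ell-1}\cdots k_1$ and vectors $\alpha\in\R^{p+mr}$, $\beta\in\R^{q+mr}$ with
\[
\beta^\top P^\top\cA_wQ\alpha\ne0,\qquad1\le\ell\le n-r\le d_1+d_3.
\]
Choose $a\in\{0,\dots,\ell\}$ and distinct unused states $i_1,\dots,i_\ell$ such that the first $a$ lie in block 1 and the rest lie in block 3. Define directions $\Delta_0,\dots,\Delta_\ell$ in parameter space as follows, with all unspecified entries zero.
\begin{itemize}
\item $\Delta_0$ places $\alpha^\top$ in row $i_1$ of $B$ and of the middle column blocks of $A_1,\dots,A_m$.
\item For $1\le j<\ell$, $\Delta_j$ places a one in entry $(i_{j+1},i_j)$ of $A_{k_j}$.
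\item $\Delta_\ell$ places $\beta$ in column $i_\ell$ of $C$ and of the middle row blocks of $A_1,\dots,A_m$.
\end{itemize}
Let $\Theta_0\in\cK$ be $\widehat\Theta$ padded with zeros, and put
\[
\Theta'=\Theta_0+\sum_{j\ne a}\Delta_j.
\]
The directions with $j<a$ affect only $B^1,A_k^{12},A_k^{11}$. Those with $j>a$ affect only $C^3,A_k^{23},A_k^{33}$. Hence $\Theta'\in\cK$. All sufficiently long products of its blocks $A_k^{11}$, or of its blocks $A_k^{33}$, vanish. So $\Theta'$ is stable.

Let $x_j$ and $y_j$ be the columns with index $i_j$ of $X$ and $Y$ at $\Theta'$. Reading \eqref{sylvester} column by column gives
\[
x_j=\cA_{k_{j-1}}\cdots\cA_{k_1}Q\alpha\quad(j\le a),\qquad
y_j^\top=\beta^\top P^\top\cA_{k_{\ell-1}}\cdots\cA_{k_j}\quad(j>a).
\]
By \eqref{gradient}, the derivative along the omitted direction is
\[
\langle\nabla f(\Theta'),\Delta_a\rangle=
\begin{cases}
y_1^\top Q\alpha,&a=0,\\
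y_{a+1}^\top\cA_{k_a}x_a,&0<a<\ell,\\
\beta^\top P^\top x_\ell,&a=\ell.
\end{cases}
\]
In each case it equals $\beta^\top P^\top\cA_wQ\alpha\ne0$.

The function $\langle\nabla f,\Delta_a\rangle$ is a ratio of polynomials, with a denominator that does not vanish on $\cD_d$. We have shown that its numerator is not identically zero on the affine space $\cK$. It is therefore nonzero on a dense subset of $\cK$.
\end{proof}

The second part of the theorem uses an upper bound on the loss. For $V=(B\ \ A_1\ \cdots\ A_m)$ with $\|V\|\le1$ and for $Z\in\R^{n\times d}$, write
\[
G=\sum_wA_wB(A_wB)^\top,\qquad U=U(V)=\sum_wA_w^\star B^\star(A_wB)^\top,
\]
\[
\cL Z=\sum_kA_k^\star ZA_k^\top,\qquad
M(Z)=\begin{pmatrix}B^\star&A_1^\star Z&\cdots&A_m^\star Z\end{pmatrix}.
\]

\begin{lemma}\label{lem:contraction}
Let $\|V\|\le1$. Then $G\preceq I$ and $\|\cL^tZ\|\le s_t\|Z\|$. The matrix $U$ is the unique solution of
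\begin{equation}\label{fixed}
U=M(U)V^\top,
\end{equation}
and it is rational in $V$ with no poles in $\{\|V\|\le1\}$. The series \eqref{main} converges, and
\begin{equation}\label{upper}
g(V,C):=\tfrac12\|C-C^\star U\|_F^2+\tfrac12\trace\big(C^\star(I-UU^\top)C^{\star\top}\big)
=f(V,C)+\tfrac12\trace\big(C(I-G)C^\top\big).
\end{equation}
If $\|V\|<1$, the model is stable. If $VV^\top=I$ and the model is stable, then $G=I$.
\end{lemma}

\begin{proof}
Iterating $BB^\top+\sum_kA_kA_k^\top\preceq I$ gives
\[
\sum_{|w|<t}A_wB(A_wB)^\top+\sum_{|w|=t}A_wA_w^\top\preceq I,
\]
with equality if $VV^\top=I$. Also $\sum_{|w|=t}A_wA_w^\top\preceq\|V\|^{2t}I$. This proves the claims about $G$ and stability.

The matrix $\cL^tZ$ is the product of the block row $(A_w^\star)_{|w|=t}$, the matrix $I\otimes Z$, and the transpose of the block row $(A_w)_{|w|=t}$. Their norms are $s_t$, $\|Z\|$, and at most one. Hence $I-\cL$ is invertible and $U=(I-\cL)^{-1}(B^\star B^\top)$, which is \eqref{fixed}. Finally, expanding the square in \eqref{main} gives
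\[
f=\tfrac12\trace(CGC^\top)-\langle C,C^\star U\rangle+\tfrac12\|C^\star\|_F^2,
\]
and \eqref{upper} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose that $\Theta$ is a local minimizer with positive loss, and put it in the form \eqref{kalman}. All points of $\cK$ sufficiently close to $\Theta$ have the same loss. They are therefore local minimizers, and so they are critical points. This contradicts Lemma~\ref{lem:chain} and proves the first part.

For the second part, start from a point with $f<c$. We construct a path in $\{f<c\}$ that ends at zero loss.

For $\eta>0$, let $G_\eta=\sum_wA_w(BB^\top+\eta I)A_w^\top\succ0$. Change the basis continuously along the segment from $J=I$ to $J=G_\eta^{1/2}$. The loss stays constant, and at the end $VV^\top=I-\eta G_\eta^{-1}\prec I$. In terms of the original matrices, the final value of $g-f$ is $\frac12\trace(C(G_\eta-G_0)C^\top)$. For small $\eta$ we have thus reached the open set
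\[
\mathcal O=\{(V,C):\|V\|<1,\ g(V,C)<c\}\subseteq\{f<c\}.
\]
The teacher padded with zeros has $\|V\|=1$ and $U=(I\ \ 0)$. By rationality, $U(V)$ has rank $n$ on a dense subset of the unit ball. After a short move within $\mathcal O$, we may assume that $U_0=U(V)$ has rank $n$.

For $s\in[0,1]$, define
\[
Z_s=(1-s)U_0U_0^\top+sI,\qquad U_s=Z_s^{1/2}Z_0^{-1/2}U_0,\qquad M_s=M(U_s).
\]
Then $U_sU_s^\top=Z_s\succ0$. By \eqref{normal} and \eqref{fixed},
\begin{equation}\label{slack}
M_sM_s^\top-Z_s=(1-s)(M_0M_0^\top-Z_0)=(1-s)M_0(I-V^\top V)M_0^\top.
\end{equation}
Since $U_0=M_0V^\top$, the matrix $M_0$ has rank $n$. So \eqref{slack} is positive definite for $s<1$, and it vanishes for $s=1$. Put
\[
V_s=U_s^\top(M_sM_s^\top)^{-1}M_s.
\]
We have $V_sV_s^\top=U_s^\top(M_sM_s^\top)^{-1}U_s$. By \eqref{slack}, $\|V_s\|\le1$, with strict inequality for $s<1$. Moreover $M_sV_s^\top=U_s$, so $U(V_s)=U_s$ by uniqueness in \eqref{fixed}.

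Now move $V$ linearly to $V_0$. Every point of this segment has norm less than one and satisfies \eqref{fixed} with $U=U_0$, so $g$ is constant. Next move $C$ linearly to $C^\star U_0$, which does not increase $g$. Finally follow $(V_s,C^\star U_s)$. By \eqref{upper},
\[
g(V_s,C^\star U_s)=(1-s)\,g(V_0,C^\star U_0).
\]
The path stays in $\mathcal O$ for $s<1$. At $s=1$ we have $U_1U_1^\top=I$ and $A_k=U_1^\top A_k^\star U_1$. The endpoint is therefore stable, and it has $f\le g=0$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

We pair a direction inside $\cK$ with a direction that leaves it.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\Theta$ be a critical point with positive loss, in the form \eqref{kalman}. We have $\rank P\ge\rank C^\star$ and $\rank Q\ge\rank B^\star$. The hypothesis and Lemma~\ref{lem:rank} give
\begin{equation}\label{ranksum}
\rank P+\rank Q>n+r,\qquad d_1+d_3=d-r\ge1.
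\end{equation}
Choose $i\in\{1,3\}$ with $d_i\ge1$. For $\Gamma\in\R^{d_i\times(p+mr)}$, let $\Delta_\Gamma$ be the direction that adds $\Gamma$ to the $i$-th block of $B$ and the $(i,2)$ blocks of $A_1,\dots,A_m$. For $H\in\R^{(q+mr)\times d_i}$, let $\Delta_H$ add $H$ to the $i$-th block of $C$ and the $(2,i)$ blocks of $A_1,\dots,A_m$. Define
\[
\Phi(Z)=\sum_w\cA_wZ(A_w^{ii})^\top,\qquad Z\in\R^{(n+r)\times d_i}.
\]
By stability, $\Phi$ is the inverse of the map $Z\mapsto Z-\sum_k\cA_kZ(A_k^{ii})^\top$. We claim that
\begin{equation}\label{mixed}
\nabla^2f(\Theta)[\Delta_\Gamma,\Delta_H]=\langle PH,\Phi(Q\Gamma^\top)\rangle.
\end{equation}

If $i=1$, the line $\Theta+t\Delta_\Gamma$ lies in $\cK\cap\cD_d$. Along it, \eqref{sylvester} shows that $X^1$ changes by $t\Phi(Q\Gamma^\top)$, while \eqref{gradient} gives $\langle\nabla f,\Delta_H\rangle=\langle PH,X^1\rangle$.

If $i=3$, the line $\Theta+t\Delta_H$ lies in $\cK\cap\cD_d$. Along it, $Y^3$ changes by $t\sum_w\cA_w^\top PHA_w^{33}$, while $\langle\nabla f,\Delta_\Gamma\rangle=\langle Y^3,Q\Gamma^\top\rangle$. Differentiating in $t$ proves \eqref{mixed} in both cases.

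The matrices $PH$ form a space of dimension $d_i\rank P$. The matrices $\Phi(Q\Gamma^\top)$ form a space of dimension $d_i\rank Q$. By \eqref{ranksum}, these two subspaces of $\R^{(n+r)\times d_i}$ cannot be orthogonal. Choose $H$ and $\Gamma$ for which \eqref{mixed} is nonzero.

One of the two directions is parallel to $\cK$. Call it $\Delta$, and call the other $\Delta'$. Since $f$ is constant on $\cK\cap\cD_d$, we have $\nabla^2f(\Theta)[\Delta,\Delta]=0$. Therefore
\[
\nabla^2f(\Theta)[t\Delta+\Delta',t\Delta+\Delta']
=2t\,\nabla^2f(\Theta)[\Delta,\Delta']+\nabla^2f(\Theta)[\Delta',\Delta'],
\]
which is negative for a suitable $t\in\R$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

In this section $VV^\top=I$, $\|C^\star\|_F=1$, $U=U(V)$ and $M=M(U)$. By \eqref{psi},
\[
C(V)=C^\star U,\qquad\psi(V)=g(V,C^\star U)=\tfrac12-\tfrac12\|C^\star U\|_F^2.
\]
We begin with two estimates.

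\begin{lemma}\label{lem:estimates}
Let $D=M(I-V^\top V)$ and $\delta=\|D\|$.
\begin{enumerate}
\item We have $\|U\|\le1$, $\delta\le\|M\|\le1$, and $\psi(V)\le\tau\delta^2/2$.
\item If $|\Omega|=1$, the second and third derivatives of $t\mapsto\psi(Ve^{t\Omega})$ are bounded in absolute value by $4\tau^2$ and $22\tau^3$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $V^\top V$ is an orthogonal projector, so \eqref{fixed} gives $UU^\top=MM^\top-DD^\top$. By \eqref{normal},
\[
I-UU^\top=DD^\top+\sum_kA_k^\star(I-UU^\top)A_k^{\star\top}
=\sum_wA_w^\star DD^\top A_w^{\star\top}.
\]
This matrix is positive semidefinite, with norm at most $\delta^2\sum_ts_t^2\le\tau\delta^2$. Hence $\|U\|\le1$ and $\psi(V)\le\tau\delta^2/2$. Using \eqref{normal} once more gives $MM^\top\preceq I$.

The nonzero singular values of a skew-symmetric matrix come in pairs, so $\|\Omega\|\le|\Omega|$. Thus all derivatives of $Ve^{t\Omega}$ have norm at most one. Let $u_j=\|U^{(j)}\|$ along this curve. For $j\ge1$, \eqref{normal} gives $\|M^{(j)}\|\le u_j$, and differentiating \eqref{fixed} gives
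\begin{equation}\label{leibniz}
(I-\cL)U^{(j)}=\sum_{i<j}\binom ji M^{(i)}\big(V^{(j-i)}\big)^\top.
\end{equation}
By Lemma~\ref{lem:contraction}, $\|(I-\cL)^{-1}Z\|\le\tau\|Z\|$. Therefore
\[
u_1\le\tau,\qquad u_2\le\tau(1+2u_1)\le3\tau^2,\qquad u_3\le\tau(1+3u_1+3u_2)\le13\tau^3.
\]
Since $\|C^\star Z\|_F\le\|Z\|$, we obtain $|\psi''|\le u_1^2+u_2\le4\tau^2$ and $|\psi'''|\le3u_1u_2+u_3\le22\tau^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{Part 1.} Since $\psi(V)>0$, we have $\delta>0$. Choose a unit vector $z$ with $Vz=0$ and $\|Mz\|=\delta$. As $I-\cL$ is invertible, there is a unique $\Lambda\in\R^{n\times d}$ such that
\[
\langle C^\star U,C^\star Z\rangle=\langle\Lambda,(I-\cL)Z\rangle\qquad\text{for all }Z\in\R^{n\times d}.
\]
For a unit vector $a\in\R^d$, put $\Omega_a=V^\top az^\top-za^\top V$. Then $|\Omega_a|=1$. At $t=0$, the curve $Ve^{t\Omega_a}$ has $\dot V=az^\top$ and $\ddot V=-aa^\top V$. So \eqref{leibniz} becomes
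\[
(I-\cL)\dot U=Mza^\top,\qquad(I-\cL)\ddot U=(2\dot Mz-Ua)a^\top.
\]
It follows that
\begin{align}
\langle\nabla\psi(V),\Omega_a\rangle&=-a^\top\Lambda^\top Mz,\label{first}\\
\nabla^2\psi(V)[\Omega_a,\Omega_a]&=-\|C^\star\dot U\|_F^2-(\Lambda a)^\top(2\dot Mz-Ua),\label{second}
\end{align}
where the inner product of skew-symmetric matrices is the one associated with $|\cdot|$.

Suppose that $|\nabla\psi(V)|<\sigma^2\delta^3/32$. Since \eqref{first} holds for every unit $a$, we have $\|\Lambda^\top Mz\|\le|\nabla\psi(V)|$. Thus the $n$-th singular value of $\Lambda$ is at most $\sigma^2\delta^2/32$. Because $d\ge n$, there is a corresponding unit right singular vector $a$, and
\[
\|\Lambda a\|\le\sigma^2\delta^2/32.
\]
For this $a$, set $u=\|\dot U\|$. Then $\delta=\|(I-\cL)\dot U\|\le2u$. Together with $\delta\le1$, this gives $\delta^2(2u+1)\le8u^2$. By \eqref{second},
\[
\nabla^2\psi(V)[\Omega_a,\Omega_a]
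\le-\sigma^2u^2+\frac{\sigma^2\delta^2}{32}(2u+1)
\le-\frac34\sigma^2u^2\le-\frac3{16}\sigma^2\delta^2.
\]
We have shown that either $|\nabla\psi(V)|\ge\sigma^2\delta^3/32$ or $\lambda_{\min}(\nabla^2\psi(V))\le-3\sigma^2\delta^2/16$. Substituting $\delta^2\ge2\psi(V)/\tau$ proves the first part.

\emph{Part 2.} We use two standard results.
\begin{itemize}
\item Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point \cite{Loj}.
\item For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to an unstable fixed point form a null set \cite[Theorem 2]{Lee}. A fixed point is unstable if the differential there has an eigenvalue of modulus greater than one.
\end{itemize}
Fix $V_0$ with $V_0V_0^\top=I$, and consider the analytic function $O\mapsto\psi(V_0O)$ on $SO(N)$, with the bi-invariant metric given by $|\cdot|$. Its gradient flow maps to the stated flow under $V=V_0O$. At a critical point with positive value, Part 1 gives a negative Hessian eigenvalue. Such a point is therefore unstable for the time-one map, which is a diffeomorphism. Hence almost every trajectory converges to a zero of $\psi$. Since $N>d$, the map $O\mapsto V_0O$ sends Haar measure to the uniform measure on $\{VV^\top=I\}$. This proves the second part.

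\emph{Part 3.} Let $\Omega$ be a unit eigenvector for the least eigenvalue of $\nabla^2\psi(V)$, signed so that $\langle\nabla\psi(V),\Omega\rangle\le0$. Put $\kappa=\max\{0,-\lambda_{\min}(\nabla^2\psi(V))\}$. The two steps are
\begin{equation}\label{steps}
V\exp\Big(-\frac{\nabla\psi(V)}{4\tau^2}\Big)\qquad\text{and}\qquad V\exp\Big(\frac{\kappa\,\Omega}{11\tau^3}\Big).
\end{equation}
By Taylor's theorem and Lemma~\ref{lem:estimates}, they decrease $\psi$ by at least $|\nabla\psi(V)|^2/(8\tau^2)$ and $\kappa^3/(726\tau^6)$, respectively. Part 1 and $\sigma\le1\le\tau$ now give
\[
\psi(V_{j+1})\le\psi(V_j)-\nu\,\psi(V_j)^3,\qquad\nu=\frac{\sigma^6}{20000\,\tau^9}.
\]
While the values are positive, convexity of $x\mapsto x^{-2}$ yields $\psi(V_{j+1})^{-2}\ge\psi(V_j)^{-2}+2\nu$. Thus $\psi(V_j)\le(2\nu j)^{-1/2}$, which is the stated bound.
\end{proof}

\section{Proofs of Propositions \ref{prop:sharp} and \ref{prop:ssm}}

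\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The teacher's basis is irrelevant here. In the first two examples, all transition matrices with $k\ge2$ are zero, both for the teacher and at the displayed point.

\emph{Part 1.} Let $p=q=n$ and $\rho=\sqrt3/2$. Take
\[
A_1^\star=\diag(\rho I_d,0),\qquad B^\star=I_n,\qquad C^\star=\diag(I_d,3I_{n-d}).
\]
The student $A_1=\rho I_d$, $B=C^\top=(I_d\ \ 0)$ has $2f=9(n-d)$. For a nearby student, split $B$ into its first $d$ columns $B'$ and the rest $B''$. Split the rows of $C$ into $C'$ and $C''$ in the same way.

The Gramians $\sum_wA_wB'(A_wB')^\top$ and $\sum_w(C'A_w)^\top C'A_w$ equal $4I$ at the displayed point, so they dominate $3I$ nearby. In the loss, keep only the off-diagonal blocks of all words and the lower right block of the empty word. This gives
\[
2f\ge3\|B''\|_F^2+3\|C''\|_F^2+\|3I-C''B''\|_F^2\ge9(n-d)+3\big(\|B''\|_F-\|C''\|_F\big)^2.
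\]
So the point is a local minimizer. It is not global, because the student that keeps the teacher's states $1,\dots,d-1,n$ has $2f=9(n-d-1)+4$.

\emph{Part 2.} Let $p=q=n-1$, and take the minimal teacher
\[
A_1^\star=e_ne_{n-1}^\top,\qquad B^\star=(e_1\ \cdots\ e_{n-1}),\qquad C^\star=(e_1\ \cdots\ e_{n-2}\ \ e_n)^\top.
\]
It takes the value $\diag(1,\dots,1,0)$ on the empty word, $\diag(0,\dots,0,1)$ on the word $1$, and zero elsewhere. Let $\Theta$ have $A_1=0$, and let $B=C^\top$ have ones in its first $n-2$ diagonal entries and zeros elsewhere. Then $f(\Theta)=\frac12$.

Every student satisfies $f\ge\frac12(1-c^\top A_1b)^2$, where $c^\top$ is the last row of $C$ and $b$ is the last column of $B$. All three factors of $c^\top A_1b$ vanish at $\Theta$. Hence $f(\Theta+\Delta)\ge f(\Theta)-O(\|\Delta\|^3)$. The gradient at $\Theta$ therefore vanishes, and the Hessian is positive semidefinite.

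\emph{Part 3.} Let $T\in\R^{2\times d\times2}$ have $T_{111}=1$, $T_{212}=\frac12$, and all other entries zero. Its tensor-train ranks are $(2,2)$. The loss is
\[
\sum_{i,j,k}(c_i^\top A_jb_k-T_{ijk})^2,\qquad c_i,b_k\in\R^d,\quad A_j\in\R^{d\times d}.
\]
Take $b_1=c_1=e_1$, $b_2=c_2=0$, $A_1=e_1e_1^\top$, and $A_j=e_je_1^\top+e_1e_j^\top$ for $j\ge2$. The loss is $\frac14$, and $A_jb_1=A_j^\top c_1=e_j$ for every $j$. At nearby points $\|A_1\|\le\frac32$, and the loss is at least
\[
\sum_j(c_2^\top A_jb_1)^2+\sum_j(c_1^\top A_jb_2)^2+\big(\tfrac12-c_2^\top A_1b_2\big)^2
\ge\tfrac34\|c_2\|^2+\tfrac34\|b_2\|^2+\tfrac14-\tfrac32\|c_2\|\|b_2\|\ge\tfrac14.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ssm}]
Stability implies $A_1^t\to0$, so we may set $\mu=(I-A_1)^{-1}b_1$. Let $B$ have the columns $A_k\mu+b_k$ for $2\le k\le m$. Let $C$ and $\gamma$ be the stacks of the matrices $C_j$ and of the vectors $\gamma_j=C_j\mu+c_j$. This change of variables is smooth and has a smooth inverse. The centered state satisfies
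\[
h_{t+1}-\mu=\sum_k\phi_k(x_t)A_k(h_t-\mu)+\sum_{k\ge2}\phi_k(x_t)Be_{k-1}.
\]
The stationary output is therefore the $L^2$-convergent series
\[
y_t=\sum_j\phi_j(x_t)\gamma_j+\sum_j\ \sum_{w=k_1\cdots k_s}\ \sum_{k\ge2}
\phi_j(x_t)\Big(\prod_{i=1}^s\phi_{k_i}(x_{t-i})\Big)\phi_k(x_{t-s-1})\,C_jA_wBe_{k-1}.
\]
The scalar random factors are distinct products of orthonormal functions of independent variables, since the condition $k\ge2$ identifies where each product ends. They are thus orthonormal. Expanding the teacher's output in the same way and applying Parseval's identity gives the stated formula.

The loss does not depend on $\mu$ and is a separate strictly convex quadratic in $\gamma$. Hence the conclusions of Theorems~\ref{thm1} and~\ref{thm2} carry over.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BPP} B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. \emph{Math. Structures Comput. Sci.}, 29, 2019.

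\bibitem{BO} L. Baratchart and M. Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. \emph{Constr. Approx.}, 14, 1998.

\bibitem{BR} J. Berstel and C. Reutenauer. \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.

\bibitem{Mamba} A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

\bibitem{GS} S. Gu and Y. Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.

\bibitem{HMR} M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{HKZ} D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.}, 78, 2012.

\bibitem{HZ} B. Hu and Y. Zheng. Connectivity of the feasible and sublevel sets of dynamic output feedback control with robustness constraints. arXiv:2203.11177, 2022.

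\bibitem{LB} T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In \emph{ICML}, 2018.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.

\bibitem{Loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

\bibitem{MPS} W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024.

\bibitem{RLP} G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. In \emph{AISTATS}, 2019.

\bibitem{SGC} C. Scherer, P. Gahinet, and M. Chilali. Multiobjective output-feedback control via LMI optimization. \emph{IEEE Trans. Automat. Control}, 42, 1997.

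\bibitem{SS} T. S\"oderstr\"om and P. Stoica. Some properties of the output error method. \emph{Automatica}, 18, 1982.

\bibitem{USPZT} J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, and R. Tedrake. Globally convergent policy search for output estimation. In \emph{NeurIPS}, 2022.

\bibitem{ZL} L. Zhang and J. Lam. On $H_2$ model reduction of bilinear systems. \emph{Automatica}, 38, 2002.

\bibitem{ZSFL} Y. Zheng, Y. Sun, M. Fazel, and N. Li. Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. arXiv:2204.00912, 2022.

\bibitem{ZT} Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

\bibitem{ZTL} Y. Zheng, Y. Tang, and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. arXiv:2102.04393, 2021.

\bibitem{Zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021.

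\end{thebibliography}

\end{document}
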